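# Provable Frequentist Regret of Bayes-Optimal Dual Control in Linear Quadratic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual control places a prior on unknown dynamics and minimizes the prior-averaged cost over all history-dependent controllers. Domain randomization with recurrent policies has the same objective. The resulting controller is optimal on average, but little is known about its cost on the one system where it is deployed. We study this question for linear quadratic systems with a log-concave prior on a convex class. We prove that the exact dual controller has regret $\tilde O(\sqrt T)$ on *every* system of positive prior density, with *polynomial* dependence on the dimension. The result holds for unconstrained inputs when the class has a small, dimension-free diameter. It holds for any diameter when the inputs are bounded around a stabilizing feedback. No identifiability assumption or forced exploration is needed. The proof reduces frequentist regret to posterior regret-to-go, using a *linear certificate* for the optimality of a feedback gain.

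## 1 Introduction

A controller facing an unknown system must choose inputs that both regulate the system and reveal it. Feldbaum (1960) formulated the exact solution to this trade-off: choose a prior on the dynamics, and minimize the expected cost over all history-dependent controllers. The minimizer is called the *dual controller*. It is also the policy that domain randomization aims for when it trains a recurrent network on randomly drawn simulators (Peng et al., 2018; Chen et al., 2022).

For the linear quadratic regulator (LQR), several hand-designed algorithms have regret $\tilde O(\sqrt T)$ on each individual system. The dual controller inherits this rate only on average over the prior. Markov's inequality leaves an exceptional set of systems, which may contain the real one. Chen et al. (2022, Theorem 4) bound the regret on a given Markov decision process by roughly $\sqrt T/\nu(\mathcal B_\epsilon)+L\epsilon$. Here $\nu(\mathcal B_\epsilon)$ is the prior mass within distance $\epsilon$ of the truth, and $L$ is an assumed Lipschitz constant for the value of the trained policy. With $k$ parameters and $L$ of order $T$, this gives $T^{1-1/(2k+2)}$.

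There is also a concrete way to fail. A controller that settles on one gain observes only the closed-loop matrix, so all later data may confirm a wrong model (Borkar and Varaiya, 1979; Polderman, 1986). This leads to the following question.

> *Does the dual controller itself have $\sqrt T$ regret on every system, without an exponential price in the dimension?*

We prove that it does, under the conditions of Section 3. Our contributions are as follows.

- For the uniform prior on a convex class with $k$ parameters, the dual controller has expected regret $\tilde O(d^3k^3\sqrt T)$ on every member of the class, including its boundary. Here $d$ is the total dimension of states and inputs. For other log-concave priors, the density at the true system enters only through its logarithm. To our knowledge, no sublinear bound valid at every system was previously known for this controller.
- We give a reduction that applies to any controller: while its state and its posterior regret-to-go stay small, its actual regret is small. The reduction also shows that the dual controller has polylogarithmic regret on a small class with a known input matrix.
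- We show that the shape of the prior matters. A prior can give inverse-polynomial mass to the $1/T$-neighborhood of every system and still produce linear regret.

The main tool is a seminorm on the parameters that measures whether two systems share both their optimal gain and their closed loop. The optimal gain is a nonlinear function of the system, but tail bounds for log-concave measures apply directly to this seminorm.

### 1.1 Related Work

**Dual control and Bayes-optimal policies.** Exact dual controllers have been computed for scalar examples (Åström and Helmersson, 1986), and much subsequent work concerns approximations (Klenske and Hennig, 2016). Lattimore (2016) proves frequentist guarantees for the Bayes-optimal policy in two-armed Gaussian bandits. Komiyama (2022) shows that Bayes optimality can give poor frequentist performance in best-arm identification.

**Domain randomization.** The closest work is Chen et al. (2022). They bound the optimizer of a training objective by comparing it with an explicit learning algorithm. Hu et al. (2023) carry this technique to linear systems for the min-max objective. We make the comparison after every history. For LQR, Fujinami et al. (2025) analyze a static gain trained by domain randomization, and Fujinami et al. (2026) prove convergence of policy gradient over finite impulse response controllers.

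**Online LQR.** Frequentist $\tilde O(\sqrt T)$ bounds are known for optimism (Abbasi-Yadkori and Szepesvári, 2011; Cohen et al., 2019), certainty equivalence with injected noise (Mania et al., 2019; Simchowitz and Foster, 2020), and variants of Thompson sampling (Kargin et al., 2022). Cassel et al. (2020) obtain polylogarithmic regret when the input matrix is known. These analyses rely on an explicit rule for choosing inputs, which is unavailable for the dual controller.

## 2 Preliminaries

### 2.1 Finite-horizon Linear Quadratic Regulator

A system is a matrix $\theta=[A\ B]\in\mathbb R^{n\times d}$, where $d=n+m$. With $z_t=(x_t;u_t)$, it evolves as
$$x_0=0,\qquad x_{t+1}=\theta z_t+w_t,\qquad w_t\sim\mathcal N(0,I_n)\ \text{i.i.d.}$$
A controller $\pi$ chooses $u_t\in\mathbb R^m$ measurably from $\mathcal F_t=\sigma(x_0,u_0,\dots,x_t)$. For a horizon $T\ge2$, its cost is
$$V^\pi(\theta)=\mathbb E_\theta\Big[\sum_{t<T}(x_t^\top Qx_t+u_t^\top Ru_t)+x_T^\top Qx_T\Big].$$
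We set $\mathrm{Regret}(\pi;\theta)=V^\pi(\theta)-V^\star(\theta)$, where $V^\star(\theta)$ is the optimal cost with $\theta$ known and the inputs unconstrained.

The Riccati recursion starts at $P_T=Q$ and sets
$$S_t=R+B^\top P_{t+1}B,\qquad K_t=-S_t^{-1}B^\top P_{t+1}A,\qquad L_t=A+BK_t,$$
$$P_t=Q+K_t^\top RK_t+L_t^\top P_{t+1}L_t .$$
Completing squares gives the standard identity
$$\mathrm{Regret}(\pi;\theta)=\mathbb E_\theta\sum_{t<T}\ell_t(\theta),\qquad \ell_t(\theta)=(u_t-K_tx_t)^\top S_t(u_t-K_tx_t).\tag{1}$$
Since $RK_t+B^\top P_{t+1}L_t=0$, every matrix $G\in\mathbb R^{m\times n}$ satisfies
$$P_t=Q+G^\top RK_t+(A+BG)^\top P_{t+1}L_t.\tag{2}$$

### 2.2 Infinite-horizon Linear Quadratic Regulator

For a stabilizable system, let $P,S,K,L$ be the stabilizing stationary solution of the recursion. It also satisfies (2), and $Q\preceq P_t\preceq P$. We write $K(\theta)$ or $K_t(\theta)$ when the system needs to be named. Quantities belonging to a second system $\tilde\theta$ carry a tilde.

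### 2.3 The Dual Controller

Let $\nu$ be a prior on a class $\Theta$. We write $\mathbb P,\mathbb E$ for the joint law of $\theta\sim\nu$ and the trajectory, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We write $\mathbb P_\star,\mathbb E_\star$ when the system is a fixed $\theta^\star$. Under any controller, the posterior is
$$\nu_t(d\theta)\propto\exp\Big(-\tfrac12\sum_{s<t}\|x_{s+1}-\theta z_s\|^2\Big)\nu(d\theta).$$
Its mean is $\bar\theta_t$. Because the noise is Gaussian, $\mathbb P$ and $\mathbb P_\star$ have the same null sets in $\mathcal F_T$.

**Definition 1 (Dual Controller).** A dual controller $\pi_\nu$ is a deterministic controller that minimizes $\int V^\pi(\theta)\,\nu(d\theta)$ subject to the input constraint, if there is one.

Backward induction produces such a controller (Bertsekas and Shreve, 1978), and our results hold for every minimizer. Conditioning on the random seed shows that randomized controllers do no better. The *posterior regret-to-go* of a controller is
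$$\rho_t=\mathbb E_t\sum_{s=t}^{T-1}\ell_s(\theta).$$

**Notation.** We use $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. One parameter $\kappa\ge2$ bounds all system constants. The letter $C$ denotes a quantity at most $\kappa^c$ for an absolute constant $c$, and $a\lesssim b$ means $a\le Cb$. We set
$$\Lambda=\log(\kappa dT),\qquad \sigma=6\sqrt{d\Lambda},\qquad \lambda=1-\tfrac1{4\kappa}.$$

## 3 Main Results

**Assumption 1.** The class $\Theta$ is compact and convex, with affine dimension $k\ge1$. We have $Q\succeq I$ and $I\preceq R\preceq\kappa I$. Every $\theta\in\Theta$ is stabilizable, with $\|\theta\|\le\kappa$ and $\|P(\theta)\|\le\kappa$.

**Assumption 2.** The prior has a density $f$ with respect to $k$-dimensional volume on $\Theta$. There is a bounded log-concave function $f_0$ on $\Theta$ with $f_0/\kappa\le f\le\kappa f_0$.

This covers uniform priors and truncated Gaussians. For large enough $\kappa$, it covers every continuous positive density on $\Theta$. Define
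$$D(\theta^\star)=\log\big(\sup f_0/f_0(\theta^\star)\big),$$
which is zero for the uniform prior. Below, $C_0$ is a sufficiently large fixed power of $\kappa$.

**Assumption 3.** One of the following holds.

- **(a)** The inputs are unconstrained, and $\Theta$ has diameter at most $1/C_0$ in operator norm.
- **(b)** A gain $K^0$ with $\|K^0\|\le\kappa$ satisfies $\|(A+BK^0)^j\|\le\kappa(1-1/\kappa)^j$ for all $\theta\in\Theta$ and $j\ge0$. The inputs obey $\|u_t-K^0x_t\|\le U$, where $C_0\sqrt{d\Lambda}\le U\le C_0\,d\Lambda T^{1/4}$.

The diameter in (a) depends on neither $d$ nor $T$. Case (b) places no further restriction on the diameter. For a uniformly open-loop stable class, it is an ordinary actuator limit with $K^0=0$.

**Theorem 1.** Under Assumptions 1–3, every dual controller satisfies, for every $\theta^\star\in\Theta$,
$$\mathrm{Regret}(\pi_\nu;\theta^\star)\lesssim d^3\Lambda^4\big(k\Lambda+D(\theta^\star)\big)^3\sqrt T.$$

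The exponent of $T$ is optimal. Simchowitz and Foster (2020) show that every controller has regret $\Omega(\sqrt T)$ somewhere in any full-dimensional neighborhood of a system with nonsingular optimal closed loop. We do not claim that the powers of $d$, $k$ and $\Lambda$ are optimal.

The dual controller also adapts to easier classes.

**Proposition 1.** Suppose Assumptions 1, 2 and 3(a) hold, and all systems in $\Theta$ have the same $B$. Then, for every $\theta^\star\in\Theta$,
$$\mathrm{Regret}(\pi_\nu;\theta^\star)\lesssim d^4\Lambda^5\big(k\Lambda+D(\theta^\star)\big)^3.$$

In Bayesian prediction, inverse-polynomial prior mass near the truth is enough for small regret. The next result, proved in Appendix D, shows that this fails in control.

**Theorem 2 (Lower Bound).** There are a line segment $\Theta$ of scalar systems satisfying Assumptions 1 and 3(a), and points $\theta^\circ,\theta^\star\in\Theta$, with the following property. For $\nu=(1-T^{-2})\delta_{\theta^\circ}+T^{-2}\,\mathrm{Unif}(\Theta)$, every dual controller has $\mathrm{Regret}(\pi_\nu;\theta^\star)=\Omega(T)$.

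## 4 Analysis

We first reduce the regret on $\theta^\star$ to the size of $\rho_t$ and $x_t$. We then bound $\rho_t$ by exhibiting a controller that can take over after any history.

### 4.1 The Reduction

**Lemma 3 (Reduction).** Suppose Assumptions 1 and 2 hold. Take any deterministic controller with $\rho_0<\infty$, any $\theta^\star\in\Theta$, and any $b\ge d\sqrt\Lambda$. Let $\zeta$ be the first $t<T$ with $\rho_t+\|x_t\|^2>b^2$, and let $\zeta=T$ if there is none. With $\mathbb P_\star$-probability at least $1-3T^{-3}$,
$$\sum_{t<\zeta}\ell_t(\theta^\star)\lesssim d\Lambda^2\,\Gamma^3\,b^2,\qquad \Gamma=k\log(\kappa dTb)+D(\theta^\star).$$

The proof, in Appendix B, has three parts. Small regret-to-go forces the posterior to concentrate in the seminorm of Section 4.4. Since this holds after every history, the accumulated posterior error has an exponential tail, which survives the change of measure to $\mathbb P_\star$. Finally, log-concavity prevents the posterior from concentrating far from $\theta^\star$.

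### 4.2 The Comparison Controller

Define baseline gains $K^0_s=K_s(\theta^0)$ for a fixed $\theta^0\in\Theta$ in case (a), and $K^0_s=K^0$ in case (b). Let
$$\varepsilon=\sup_{s,\ \theta\in\Theta}\|K^0_s-K_s(\theta)\|.$$
Lemma 6 in Appendix A gives $\varepsilon\lesssim1$ in both cases, and $\varepsilon\lesssim\operatorname{diam}\Theta$ in case (a).

We use a clipped form of explore-then-commit (Mania et al., 2019). Let $\tau=\lceil4\kappa d\Lambda\sqrt T\rceil$. Let $\mathrm{clip}$ be the projection onto the ball of radius $U_0=C_2\sigma$, with $C_2\ge1$ chosen in Appendix C.

**Algorithm 1 (Continuation from time $t$).**

1. If $\|x_t\|^2\ge dT$ or $T-t\le\tau+1$, play $u_s=K^0_sx_s$ until the end.
2. Otherwise, for $s=t,\dots,t+\tau$, play $u_s=K^0_sx_s+\mathrm{clip}(g_s)$ with independent $g_s\sim\mathcal N(0,I_m)$.
3. Set $\hat\theta=\bar\theta_{t+\tau+1}$. From then on, play $u_s=K^0_sx_s+\mathrm{clip}\big((K_s(\hat\theta)-K^0_s)x_s\big)$.

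### 4.3 Regret Bound of the Dual Controller

**Theorem 4.** Under Assumptions 1–3, every dual controller satisfies, almost surely and for all $t<T$,
$$\rho_t\lesssim r+\varepsilon^2\|x_t\|^2,\qquad r=d^2\Lambda^2\sqrt T.$$
In the setting of Proposition 1, the same holds with $r=d^3\Lambda^3$. The implied constants do not depend on $C_0$.

The proof is in Appendix C.

*Proof of Theorem 1 and Proposition 1.* Let $\bar w=\max_{t<T}\|w_t\|$. We first show that, $\mathbb P_\star$-almost surely,
$$\|x_t\|+\|u_t\|\lesssim\sqrt r+\bar w\qquad(t<T).\tag{3}$$
In case (b), this follows from the stability of $K^0$ and from $U\lesssim\sqrt r$.

In case (a), every $\theta\in\Theta$ satisfies $\|u_t-K_t(\theta^\star)x_t\|\le\sqrt{\ell_t(\theta)}+2\varepsilon\|x_t\|$. Averaging over $\nu_t$ and applying Theorem 4 gives
$$\|u_t-K_t(\theta^\star)x_t\|\le\sqrt{\rho_t}+2\varepsilon\|x_t\|\le C\sqrt r+C\varepsilon\|x_t\|.$$
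Choose $C_0$ so that $C\varepsilon\le\varepsilon_0$, the stability margin in Lemma 6(ii). That lemma gives (3).

On the event $\bar w\le\sigma$, (3) and Theorem 4 give $\rho_t+\|x_t\|^2\lesssim r$ for all $t$. Hence $\zeta=T$ in Lemma 3 for a suitable $b^2=Cr$, and $\Gamma\lesssim k\Lambda+D(\theta^\star)$. By the Gaussian tail bound (6), outside an event of probability $4T^{-3}$,
$$\sum_{t<T}\ell_t(\theta^\star)\lesssim d\Lambda^2\Gamma^3r.$$
On the exceptional event, use $\ell_t(\theta^\star)\lesssim r+\bar w^2$ and $\mathbb E_\star\bar w^4\le3Td^2$. By Cauchy–Schwarz, its contribution to the expectation is $\lesssim T(r+d\sqrt T)T^{-3/2}\lesssim r$. Both results now follow from (1). ∎

### 4.4 Construction of the Linear Certificate

For $\theta,\tilde\theta\in\Theta$, define
$$E=(A-\tilde A)+(B-\tilde B)\tilde K,\qquad F=(B-\tilde B)^\top\tilde P\tilde L,$$
$$\|\theta-\tilde\theta\|_{\tilde\theta}^2=\|E\|_F^2+\|F\|_F^2.$$
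For fixed $\tilde\theta$, both matrices are linear in $\theta-\tilde\theta$, so $\|\cdot\|_{\tilde\theta}$ is a seminorm. The matrix $E$ is the discrepancy visible while playing $\tilde K$. The matrix $F$ captures the additional discrepancy that affects the optimal gain.

**Lemma 5.** Under Assumption 1, all $\theta,\tilde\theta\in\Theta$ satisfy
$$\|K-\tilde K\|_F\lesssim\|\theta-\tilde\theta\|_{\tilde\theta}\lesssim\|K-\tilde K\|_F+\|E\|_F.$$

Polderman (1986) studied the systems that share an optimal gain and a closed loop. Simchowitz and Foster (2020) computed the derivative of $K$ along $E=0$. Lemma 5 is a global two-sided estimate with no second-order remainder. This matters because the posterior need not concentrate in every direction.

*Proof.* We have $A+B\tilde K=\tilde L+E$ and $\tilde A+\tilde BK=L-E-(B-\tilde B)(K-\tilde K)$. Apply the stationary form of (2) to $\theta$ with $G=\tilde K$, and its transpose to $\tilde\theta$ with $G=K$. Subtracting gives
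$$P-\tilde P=\tilde L^\top(P-\tilde P)L+E^\top PL+\tilde L^\top\tilde PE+F^\top(K-\tilde K).$$
By Lemma 6(i), $\|L^j\|,\|\tilde L^j\|\lesssim\lambda^j$ and $\|F\|,\|K-\tilde K\|\lesssim1$. Iterating the identity therefore yields
$$\|P-\tilde P\|_F\lesssim\|E\|_F+\min\{\|F\|_F,\ \|K-\tilde K\|_F\}.\tag{4}$$
Next, $R\tilde K=-\tilde B^\top\tilde P\tilde L$ implies
$$S(\tilde K-K)=R\tilde K+B^\top P(\tilde L+E)=F+B^\top(P-\tilde P)\tilde L+B^\top PE.\tag{5}$$
Recall that $I\preceq S\preceq CI$. Substituting the first option in the minimum of (4) into (5) bounds $\|K-\tilde K\|_F$. Substituting the second option bounds $\|F\|_F$. ∎

## 5 Conclusion

Under Assumptions 1–3, minimizing the average cost gives $\tilde O(\sqrt T)$ regret on every system of positive prior density. Our guarantee is statistical and does not address the computation of the dual controller.

We have not settled the case of unconstrained inputs on a class of large diameter. When a common stabilizing gain exists, Lemma 3 and the proof of Theorem 4 still apply there, so the remaining task is to exclude states much larger than $T^{1/4}$. Sharp dimension dependence and partial observations also remain open.

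## A Technical Lemmas

A standard Gaussian vector $w$ of dimension at most $d$ satisfies $\Pr(\|w\|>\sqrt d+y)\le e^{-y^2/2}$. Since $\sigma\ge\sqrt d+5\sqrt\Lambda$,
$$\Pr(\|w\|>\sigma)\le(dT)^{-12},\qquad\mathbb E(\|w\|-\sigma)_+^2\le2(dT)^{-12}.\tag{6}$$

### A.1 Riccati Estimates

**Lemma 6.** Let $\varepsilon_0=1/(4\kappa^{5/2})$. Under Assumption 1, the following hold on $\Theta$.

(i) $\|K_t\|,\|K\|\le\sqrt\kappa$, and $S_t,S$ lie between $I$ and $CI$. Also $\|L_{t+j-1}\cdots L_t\|,\|L^j\|\lesssim\lambda^j$.

(ii) Suppose $x_{j+1}=\theta z_j+w_j$ and $\|u_j-K_jx_j\|\le\varepsilon_0\|x_j\|+\beta_j$ for $t\le j<s$. Then
$$\|x_s\|\lesssim\lambda^{s-t}\|x_t\|+\sum_{j=t}^{s-1}\lambda^{s-1-j}(\beta_j+\|w_j\|).$$

(iii) $\|K_t-\tilde K_t\|\lesssim\|\theta-\tilde\theta\|$ and $\|K_t-K\|\lesssim\lambda^{T-t}$.

*Proof.* We have $I\preceq P_t\preceq\kappa I$. The recursion gives $K_t^\top K_t\preceq P_t$ and $L_t^\top P_{t+1}L_t\preceq(1-1/\kappa)P_t$. The stationary versions hold as well, which proves (i).

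For (ii), write $\|x\|_P^2=x^\top Px$. Then
$$\|x_{j+1}\|_{P_{j+1}}\le\Big(1-\frac1{2\kappa}+\kappa^{3/2}\varepsilon_0\Big)\|x_j\|_{P_j}+C(\beta_j+\|w_j\|),$$
and the factor in parentheses equals $\lambda$.

For (iii), apply (2) to $\theta$ with $G=\tilde K_t$, and its transpose to $\tilde\theta$ with $G=K_t$. This gives
$$P_t-\tilde P_t=\tilde L_t^\top(P_{t+1}-\tilde P_{t+1})L_t+Y_t,\qquad\|Y_t\|\lesssim\|\theta-\tilde\theta\|.$$
Since $P_T=\tilde P_T$, part (i) yields $\|P_t-\tilde P_t\|\lesssim\|\theta-\tilde\theta\|$. Similarly, $P_t-P=L^\top(P_{t+1}-P)L_t$, so $\|P_t-P\|\lesssim\lambda^{T-t}$. The formula for $K_t$ and the bound $S_t\succeq I$ transfer both estimates to the gains. ∎

### A.2 Geometry of the Posterior

We use three classical facts.

- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- A density on $\mathbb R$ proportional to $e^{-qh^2/2}g(h)$, with $g$ log-concave and $q>0$, has variance at most $1/q$ (Brascamp and Lieb, 1976).
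- If $\mu$ is a log-concave probability measure and a symmetric convex set $\mathcal A$ has $\mu(\mathcal A)\ge3/4$, then $\mu((y\mathcal A)^c)\le3^{-(y+1)/2}$ for $y\ge1$ (Borell, 1974).

**Lemma 7.** Under Assumptions 1 and 2, the following hold after every history.

(i) $\int\sum_{s<t}\|(\theta-\bar\theta_t)z_s\|^2\,\nu_t(d\theta)\le\kappa^2k$.

(ii) Let $N$ be a seminorm, let $\tilde\theta\in\Theta$, and set $v^2=\int N(\theta-\tilde\theta)^2\nu_t(d\theta)$. For $y\ge1$,
$$\nu_t\{\theta:N(\theta-\tilde\theta)>2\kappa yv\}\le\kappa^2e^{-y/2}.$$

*Proof.* Let $\mu_t$ be the posterior obtained from $f_0$. It is log-concave, and $\kappa^{-2}\mu_t\le\nu_t\le\kappa^2\mu_t$.

For (i), diagonalize the form $h\mapsto\sum_{s<t}\|hz_s\|^2$ as $\sum_{i=1}^kq_ih_i^2$ on the direction space of $\Theta$. The $i$th marginal of $\mu_t$ has density $e^{-q_ih_i^2/2}$ times a log-concave function. Hence $q_i\operatorname{Var}_{\mu_t}(h_i)\le1$. Sum over $i$ and use $\nu_t\le\kappa^2\mu_t$. Recentering at $\bar\theta_t$ can only decrease the integral.

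For (ii), the case $v=0$ is immediate. Otherwise, Markov's inequality gives $\mu_t\{N(\theta-\tilde\theta)\le2\kappa v\}\ge3/4$. Apply Borell's inequality to the law of $\theta-\tilde\theta$ under $\mu_t$. ∎

### A.3 Excitation by the Noise

**Lemma 8.** Let $v_1,\dots,v_j$ be adapted vectors of dimension at most $d$. Suppose each is conditionally Gaussian given the past, with covariance at least $I$, and $M=\mathbb E\sum_i\|v_i\|^2<\infty$. Let $H$ be any random matrix with at most $d$ rows and $\|H\|\le1$, possibly depending on all the $v_i$. Then
$$j\,\mathbb E\|H\|_F^2\lesssim\mathbb E\sum_i\|Hv_i\|^2+d^2\log(dM).$$

*Proof.* Fix $G$ with $\|G\|\le1$. The Gaussian integral gives
$$\mathbb E\big[e^{-\|Gv_i\|^2/2}\mid\text{past}\big]\le\det(I+G^\top G)^{-1/2}\le e^{-\|G\|_F^2/4}.\tag{7}$$
Thus $X_G=\frac j4\|G\|_F^2-\frac12\sum_i\|Gv_i\|^2$ satisfies $\mathbb Ee^{X_G}\le1$.

The operator-norm unit ball has an $M^{-1/2}$-net $\mathcal N$ in Frobenius norm with $|\mathcal N|\le(1+2\sqrt{dM})^{d^2}$. Jensen's inequality gives $\mathbb E\max_{G\in\mathcal N}X_G\le\log|\mathcal N|$. For the net point $G$ nearest to $H$,
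$$\|H\|_F^2\le2\|G\|_F^2+\frac2M,\qquad\sum_i\|Gv_i\|^2\le2\sum_i\|Hv_i\|^2+\frac2M\sum_i\|v_i\|^2.$$
Take expectations and use $M\ge j$. ∎

### A.4 Exponential Tails

The following is the discrete form of the lemma of Khasminskii (1959).

**Lemma 9.** If $a_s\ge0$ is adapted and $\mathbb E_t\sum_{s\ge t}a_s\le M$ for all $t$, then $\mathbb P(\sum_sa_s>2My)\le2e^{-y}$.

*Proof.* We have $(\sum_sa_s)^p\le p!\sum_{s_1\le\dots\le s_p}a_{s_1}\cdots a_{s_p}$. Conditioning successively, starting with the last index, bounds its expectation by $p!M^p$. Hence $\mathbb E\exp(\sum_sa_s/(2M))\le2$. ∎

## B Proof of Lemma 3

We may assume $D(\theta^\star)<\infty$. All sums over time end at $T-1$ or earlier. Set
$$W_t=\rho_t+\|x_t\|^2+d^2\Lambda,\qquad\xi_s(\theta)=u_s-K(\theta)x_s.$$
By Lemma 6(i) and (iii),
$$\|\xi_s(\theta)\|^2\lesssim\ell_s(\theta)+\lambda^{T-s}\|x_s\|^2,\qquad\ell_s(\theta)\lesssim\|\xi_s(\theta)\|^2+\lambda^{T-s}\|x_s\|^2.\tag{8}$$

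### B.1 Large States

Apply Lemma 6(ii) with $\beta_j=\sqrt{\ell_j(\theta)}$. For a deterministic constant $C_1$ and all $s\ge t$,
$$\|x_s\|\le C_1\sigma+C\lambda^{s-t}\|x_t\|+C\sum_{j=t}^{s-1}\lambda^{s-1-j}\Big(\sqrt{\ell_j(\theta)}+(\|w_j\|-\sigma)_+\Big).$$
Let $h_s=(\|x_s\|-C_1\sigma)_+^2$, so that $\|x_s\|^2\lesssim\sigma^2+h_s$. Young's convolution inequality and (6) give the first bound below. The second then follows from (8):
$$\mathbb E_t\sum_{s\ge t}h_s\lesssim W_t,\qquad\mathbb E_t\sum_{s\ge t}\|\xi_s(\theta)\|^2\lesssim W_t.\tag{9}$$

### B.2 Concentration of the Posterior

Define the $\mathcal F_s$-measurable quantity
$$e_s=\iint\|\theta-\tilde\theta\|_{\tilde\theta}^2\;\nu_s(d\theta)\,\nu_s(d\tilde\theta).$$
Always $e_s\lesssim d$. Fix $s\ge t+2$, and draw $\tilde\theta\sim\nu_s$ independently of $\theta$ given $\mathcal F_s$. For $t<i<s$,
$$(K-\tilde K)x_i=\xi_i(\tilde\theta)-\xi_i(\theta),\qquad Ex_i=(\theta-\tilde\theta)z_i-(B-\tilde B)\xi_i(\tilde\theta).$$
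The systems $\theta$ and $\tilde\theta$ have the same joint law with the history up to time $s$. So (9), Lemma 7(i) and $k\le d^2$ give
$$\mathbb E_t\sum_{t<i<s}\Big(\|(K-\tilde K)x_i\|^2+\|Ex_i\|^2\Big)\lesssim W_t+k\lesssim W_t.$$

Given $\theta$ and $\mathcal F_{i-1}$, the state $x_i$ is Gaussian with covariance $I$. Apply Lemma 8 conditionally on $\mathcal F_t$, with $H$ obtained by stacking $K-\tilde K$ and $E$ and dividing by $C$. By (9), $M\lesssim T\sigma^2+W_t$. Therefore
$$d^2\log(dM)\lesssim d^2\Lambda+d^2\log(1+W_t/d^2)\lesssim W_t.$$
The upper bound in Lemma 5 now yields $(s-t-1)\,\mathbb E_te_s\lesssim W_t$. Summing over $s$,
$$\mathbb E_t\sum_{s\ge t}e_s\lesssim\Lambda W_t.\tag{10}$$

Consider the adapted process
$$a_s=\mathbf 1\{s<\zeta\}\Big(\mathbb E_s\|\xi_s(\theta)\|^2+h_s+\sigma^2e_s\Big).$$
If $t<\zeta$, then $W_t\le2b^2$. If $t\ge\zeta$, then $a_s=0$ for all $s\ge t$. Thus (9) and (10) verify the hypothesis of Lemma 9 with $M_0=Cd\Lambda^2b^2$, and
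$$\mathbb P\Big(\sum_sa_s>2M_0y\Big)\le2e^{-y}.\tag{11}$$

### B.3 Change of Measure

This step is a prior-mass argument in the style of Schwartz (1965). Write $w_s=x_{s+1}-\theta^\star z_s$. The likelihood ratio $d\mathbb P/d\mathbb P_\star$ on $\mathcal F_t$ is
$$Z_t=\int\exp\Big(\sum_{s<t}\big[\langle(\theta-\theta^\star)z_s,w_s\rangle-\tfrac12\|(\theta-\theta^\star)z_s\|^2\big]\Big)\nu(d\theta).$$

For $\eta\in(0,1)$, let $\Theta_\eta=(1-\eta)\theta^\star+\eta\Theta\subseteq\Theta$. Log-concavity gives
$$f_0((1-\eta)\theta^\star+\eta\theta)\ge f_0(\theta^\star)^{1-\eta}f_0(\theta)^\eta\ge e^{-D(\theta^\star)}f_0(\theta).$$
A change of variables then gives $\nu(\Theta_\eta)\ge\kappa^{-2}\eta^ke^{-D(\theta^\star)}$.

For $s<\zeta$, we have $\|u_s\|^2\lesssim\mathbb E_s\ell_s(\theta)+\|x_s\|^2\le b^2$. Let $\mathcal G=\{\max_s\|w_s\|\le\sigma\}$, and take $\eta=1/(CdTb^2)$ with $C$ large. On $\mathcal G$, the exponent in $Z_t$ is at least $-1$ for all $\theta\in\Theta_\eta$ and $t\le\zeta$. Consequently, for some $\Gamma_0\lesssim\Gamma$,
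$$Z_t\ge Z_t\,\nu_t(\Theta_\eta)\ge e^{-1}\nu(\Theta_\eta)\ge e^{-\Gamma_0}\qquad\text{on }\mathcal G,\text{ for }t\le\zeta.\tag{12}$$

The event $\mathcal E=\{\sum_sa_s>2M_0y\}$ belongs to $\mathcal F_\zeta$. By (11) and (12),
$$\mathbb P_\star(\mathcal E\cap\mathcal G)\le e^{\Gamma_0}\,\mathbb E_\star[\mathbf 1_{\mathcal E}Z_\zeta]=e^{\Gamma_0}\,\mathbb P(\mathcal E)\le2e^{\Gamma_0-y}.$$
Take $y=\Gamma_0+\log(2T^3)$. The process $Z_t$ is a nonnegative $\mathbb P_\star$-martingale of mean one, so $\mathbb P_\star(\max_tZ_t>T^3)\le T^{-3}$. Also $\mathbb P_\star(\mathcal G^c)\le T^{-3}$ by (6). With probability at least $1-3T^{-3}$, therefore,
$$\sum_sa_s\lesssim\Gamma d\Lambda^2b^2\qquad\text{and}\qquad\nu_s(\Theta_\eta)\ge T^{-3}e^{-\Gamma_0}\ \text{ for all }s\le\zeta.\tag{13}$$

### B.4 From the Posterior to the True System

Assume (13). Fix $s<\zeta$ and $\tilde\theta\in\Theta$, and let $v(\tilde\theta)^2=\int\|\theta-\tilde\theta\|_{\tilde\theta}^2\,\nu_s(d\theta)$. In Lemma 7(ii), choose $y\lesssim\Gamma$ with $\kappa^2e^{-y/2}<T^{-3}e^{-\Gamma_0}$. The exceptional set in that lemma has too little mass to contain $\Theta_\eta$. Hence some $\theta\in\Theta_\eta$ satisfies $\|\theta-\tilde\theta\|_{\tilde\theta}\lesssim\Gamma v(\tilde\theta)$.

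This $\theta$ also satisfies $\|\theta-\theta^\star\|_{\tilde\theta}\lesssim\sqrt d\,\eta$. By the triangle inequality and the lower bound in Lemma 5,
$$\|K(\theta^\star)-\tilde K\|^2\lesssim\Gamma^2v(\tilde\theta)^2+d\eta^2.$$
Now $\xi_s(\theta^\star)=\xi_s(\tilde\theta)+(\tilde K-K(\theta^\star))x_s$. The gains are bounded and $\|x_s\|^2\lesssim\sigma^2+h_s$, so
$$\|\xi_s(\theta^\star)\|^2\lesssim\|\xi_s(\tilde\theta)\|^2+h_s+\sigma^2\big(\Gamma^2v(\tilde\theta)^2+d\eta^2\big).$$
Averaging over $\tilde\theta\sim\nu_s$ gives $\|\xi_s(\theta^\star)\|^2\lesssim\Gamma^2a_s+\sigma^2d\eta^2$. Finally, (8) and (13) give
$$\sum_{s<\zeta}\ell_s(\theta^\star)\lesssim\Gamma^2\sum_sa_s+T\sigma^2d\eta^2+b^2\lesssim d\Lambda^2\Gamma^3b^2.\qquad∎$$

## C Proof of Theorem 4

It suffices to give, after every history at time $t$, an admissible continuation with the stated posterior regret-to-go. Indeed, suppose $\rho_t$ exceeded that value on an event of positive probability in $\mathcal F_t$. Switching to the continuation on this event would reduce the Bayes cost, by (1), contradicting optimality. All expectations below are conditional on $\mathcal F_t$.

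Take $C_0$ large enough that $2\varepsilon\le\varepsilon_0$ in case (a) and $U\ge U_0$ in case (b). Algorithm 1 is then admissible. In both cases, a product of $j$ consecutive baseline matrices $A+BK^0_s$ has norm $\lesssim\lambda^j$.

The baseline alone therefore has regret-to-go $\lesssim\varepsilon^2(\|x_t\|^2+d(T-t))$. This proves the claim when Step 1 applies. From now on, assume $\|x_t\|^2<dT$. In C.1 and C.2, also assume $T-t>\tau+1$.

### C.1 Estimation Error

First run Step 2 without clipping. For $t<s\le t+\tau$, condition on $\theta$ and everything up to $z_{s-1}$. Then $z_s$ is Gaussian with covariance $J_sJ_s^\top\succeq I/C$, where
$$J_s=\begin{pmatrix}I&0\\K^0_s&I\end{pmatrix}.$$
Also $\mathbb E\sum_s\|z_s\|^2\lesssim dT$. Apply Lemma 8 to the vectors $Cz_s$ with $H=(\theta-\hat\theta)/(2\kappa)$, and use Lemma 7(i). This gives
$$\mathbb E\|\theta-\hat\theta\|_F^2\lesssim d^2\Lambda/\tau.\tag{14}$$
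The clipped and unclipped runs coincide unless some $\|g_s\|>\sigma$. Since $\hat\theta\in\Theta$ by convexity, (6) shows that (14) also holds with clipping.

### C.2 Cost of the Continuation

Let $\bar w=\max_{s\ge t}\|w_s\|$. Every input is within $U_0$ of the baseline input, so baseline stability gives
$$\ell_s(\theta)\lesssim\varepsilon^2\lambda^{2(s-t)}\|x_t\|^2+U_0^2+\bar w^2.\tag{15}$$
Let $\mathcal G$ be the event that all $w_s$ and $g_s$ with $s\ge t$ have norm at most $\sigma$. Our choice of $\tau$ ensures $\lambda^\tau\|x_t\|\le1$. Thus $\|x_{t+\tau+1}\|\lesssim\sigma$ on $\mathcal G$.

Suppose $\mathcal G$ holds and $\max_s\|K_s(\hat\theta)-K_s(\theta)\|\le\varepsilon_0$. By Lemma 6(ii), the unclipped version of Step 3 keeps $\|x_s\|\lesssim\sigma$, with a constant independent of $C_2$. Choose $C_2$ so large that clipping is inactive on this trajectory. Lemma 6(iii) then gives
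$$\ell_s(\theta)\lesssim\sigma^2\|\theta-\hat\theta\|^2\qquad(s>t+\tau).\tag{16}$$
If instead the gain error exceeds $\varepsilon_0$, then $\|\theta-\hat\theta\|\ge1/C$, and (16) follows on $\mathcal G$ from (15).

Off $\mathcal G$, the last two terms of (15) contribute at most $C$ to the expected total, by (6) and Cauchy–Schwarz. Combining (14)–(16),
$$\mathbb E\sum_{s\ge t}\ell_s(\theta)\lesssim\varepsilon^2\|x_t\|^2+\sigma^2\tau+\frac{\sigma^2Td^2\Lambda}{\tau}\lesssim\varepsilon^2\|x_t\|^2+d^2\Lambda^2\sqrt T.$$

### C.3 Known Input Matrix

In the setting of Proposition 1, the baseline again handles $\|x_t\|^2\ge dT$. Otherwise, play $u_s=K_s(\bar\theta_s)x_s$. The gain error is at most $2\varepsilon\le\varepsilon_0$. By Lemma 6(ii), Young's inequality and (6), there are $y_s\ge0$ with
$$\|x_s\|\lesssim\sigma+y_s,\qquad\mathbb E\sum_{s\ge t}y_s^2\lesssim\|x_t\|^2+1.$$
Here $(\theta-\bar\theta_s)z_i=(A-\bar A_s)x_i$. Lemmas 7(i) and 8 therefore give $(s-t-1)\,\mathbb E\|\theta-\bar\theta_s\|_F^2\lesssim d^2\Lambda$. By Lemma 6(iii),
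$$\ell_s(\theta)\lesssim\sigma^2\|\theta-\bar\theta_s\|^2+\varepsilon^2y_s^2.$$
Summing gives regret-to-go $\lesssim d^3\Lambda^3+\varepsilon^2\|x_t\|^2$. ∎

## D Proof of Theorem 2

Take $n=m=1$, $Q=R=1$ and $\theta^\circ=(1/2,\,1)$. Write $K^\circ,P^\circ,L^\circ$ for its stationary quantities. Let $\theta^\star=\theta^\circ+y(-K^\circ,1)$, and let $\Theta$ be the segment between the two systems. For a small fixed $y>0$, Assumptions 1 and 3(a) hold with $\kappa=2$.

For the pair $(\theta^\star,\theta^\circ)$, we have $E=0$ and $F=yP^\circ L^\circ$. Since $L^\circ=1/(2+2P^\circ)\ne0$, Lemma 5 shows that $K(\theta^\star)\ne K^\circ$.

The controller $u_t=K_t(\theta^\circ)x_t$ has zero regret on $\theta^\circ$ and $O(T)$ regret throughout $\Theta$. Its Bayes regret is thus $O(1/T)$, and so $\mathrm{Regret}(\pi_\nu;\theta^\circ)=O(1/T)$. Under $\theta^\circ$, Lemma 6(ii) gives $\mathbb E x_t^2=O(1)$. By (8),
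$$X=\sum_{t<T/2}(u_t-K^\circ x_t)^2\quad\text{satisfies}\quad\mathbb E_{\theta^\circ}X=O(1/T).$$
By (7) with $G=1$ and Markov's inequality, the event
$$\Big\{X\le1,\ \sum_{t<T/2}x_t^2\ge T/8\Big\}$$
has probability tending to one under $\theta^\circ$.

Since $(\theta^\star-\theta^\circ)z_t=y(u_t-K^\circ x_t)$, the relative entropy of the first $\lceil T/2\rceil$ transitions under $\theta^\circ$ with respect to $\theta^\star$ is $\frac{y^2}2\mathbb E_{\theta^\circ}X\to0$. By Pinsker's inequality, the same event has probability tending to one under $\theta^\star$. Finally,
$$\ell_t(\theta^\star)\ge\tfrac12\big(K_t(\theta^\star)-K^\circ\big)^2x_t^2-(u_t-K^\circ x_t)^2,$$
and $K_t(\theta^\star)\to K(\theta^\star)$ uniformly over $t<T/2$ by Lemma 6(iii). Summing on this event and applying (1) gives regret $\Omega(T)$. ∎
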